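# How Many Layers Must Be Secured? A Logarithmic Lower Bound for Rank Collapse in Semi-Open Attention Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-open deployment hides a few layers of a model and publishes the rest. Huang et al. (2024) support this design with a theorem on infinitely deep residual attention networks (unmasked, with identity values and no MLP): replacing one early layer at random should collapse the output to rank one. We determine the worst-case order of the number of layers that this mechanism needs, in the same model. For every dimension $d\ge2$, we construct a token distribution and a victim with order-one logits that repairs itself. On a typical prompt of length $n$, any $c\log n$ layers can be replaced by arbitrary bounded weights, and the deep output still matches the victim's full-rank output up to an orthogonal map and a vanishing error. Conversely, for bounded i.i.d. tokens, re-initializing slightly more than $\frac12\log_2n$ bottom layers collapses every victim with bounded weights. Our victim attains this bottom-layer threshold up to an additive constant. For re-initialization, a lower bound of $(\log n)^{1-o(1)}$ holds for every finite symmetric vocabulary once a few rare words are added.

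## 1 Introduction

A vendor that installs a model on a customer's hardware can usually keep only part of it in a trusted environment (Mo et al., 2020). An adversary reads the remainder and fills the gaps with layers of its own. Each secured layer consumes resources and restricts fine-tuning, so the vendor wants to know how few are enough.

Huang et al. (2024) answer with SOLID, which secures the shortest block of bottom layers whose re-initialization is nearly as damaging as re-initializing everything. Their Theorem 1 asserts that, at infinite depth, a single layer placed before a transition point suffices for every victim.

Exceptional inputs easily spoil such an assertion. A prompt that is exactly symmetric under $x\mapsto-x$ stays symmetric forever, as Alcalde et al. (2026) observe in a related model. But these prompts form a null set, and uniform attention doubles any nonzero mean at each layer. One could still hope that a constant number of secured layers works on typical prompts.

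In this paper, we show that it does not. The public layers can act as a feedback controller that uses one rare word to measure the drift toward collapse and cancel it. Our main contributions, all within the model of Huang et al., are as follows:

- We construct a self-repairing victim in every dimension $d\ge2$, for a vocabulary of $2d+1$ words. Its layers differ only in a scalar inverse temperature, which follows a periodic schedule independent of $n$ (Theorem 1).
- We prove that this victim needs $\Theta(\log n)$ re-initialized layers on i.i.d. prompts, and that $O(\log n)$ force collapse for every victim. On our victim, SOLID selects $\frac12\log_2n+O(1)$ layers (Theorem 2).
- We extend the lower bound to any finite symmetric vocabulary with $2d+1$ rare words added, losing a factor $\log\log\log n$ (Theorem 3).

## 2 Preliminaries

### 2.1 Security Threat: Layer Replacement

**Adversary's Objective.** The adversary wants a replica whose normalized output is close to the victim's.

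**Adversary's Knowledge.** It sees every layer outside a secured set $I\subseteq\mathbb N$.

**Adversary's Capability.** It fills the secured positions with other weights, without queries or training. We say that it *re-initializes* a layer if the new query and key matrices are bounded independently of $n$, as under uniform Xavier initialization.

### 2.2 Problem Formulation

A prompt $X\in\mathbb R^{n\times d}$ has one token per row. The layer of Huang et al., with $d_Q=d$, is

$$\varphi_B(X)=X+\operatorname{softmax}\!\Big(\frac{n\,XBX^\top}{\|X\|^2}\Big)X,\qquad B=\frac{QK^\top}{n\sqrt{d_Q}}.$$

Our results hold whether $\|X\|$ is the spectral or the Frobenius norm. The factor $n$ is a choice of units: on our prompts, bounded $B$ means order-one logits, while re-initialization gives $\|B\|=O(1/n)$.

Let $f_L$ and $\hat f_L$ be the first $L$ layers of the victim and of the replica. The replica *collapses* if $\hat f_L(X)/\|\hat f_L(X)\|_F$ converges to a matrix with identical rows. We compare outputs by

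$$\operatorname{dist}(Y,Y')=\min_{O\in O(d)}\Big\|\frac{Y}{\|Y\|_F}-\frac{Y'O}{\|Y'\|_F}\Big\|_F\in[0,\sqrt2].$$

With this loss, the infinite-depth version of SOLID's **Distillation Difficulty** is

$$\mathrm{DD}(I)=\mathbb E\,\limsup_{L\to\infty}\operatorname{dist}\big(\hat f_L(X),f_L(X)\big),$$

where the layers in $I$ are re-initialized. The zero prompt is assigned loss zero. The question becomes:

> What is the smallest set $I$ for which $\mathrm{DD}(I)$ is comparable to $\mathrm{DD}(\mathbb N)$?

## 3 Methodology

### 3.1 Self-Repair in Deep Transformers

**Model Overview.** The words are $w\in\{0,\pm1,\dots,\pm d\}$. They are embedded as the standard basis vectors $e_i$, their negatives $e_{-i}=-e_i$, and $e_0=0$. For a positive probability vector $q\in\mathbb R^d$ and $\mu\in(0,1)$, their probabilities are

$$\pi_0=\mu,\qquad \pi_{\pm i}=(1-\mu)q_i/2 .$$

A sentence $(w_1,\dots,w_n)$ has word counts $n_w$ and a clean matrix $X^0$ with rows $e_{w_j}$. Write $\|\cdot\|_\infty$ for the largest Euclidean row norm. A prompt is **$\varepsilon$-typical** if it equals $(X^0+\Delta)V_0$, where

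- $|n_w/(n\pi_w)-1|\le\varepsilon$ for every word $w$;
- $\|\Delta\|_\infty\le\varepsilon$;
- $V_0\in\mathbb R^{d\times d}$ has condition number at most $2$.

**Theorem 1.** *Let $d\ge2$. For every $q$ in an open set of full measure and every sufficiently small $\mu>0$, there are periodic sequences of reals $\beta_l$ and positive diagonal matrices $U_l$ with the following property. For every $\kappa>0$ there are $c,C,\varepsilon_0>0$ such that the conclusions below hold for all $n$, all $0<\varepsilon\le\varepsilon_0$ and all $\varepsilon$-typical $X$.*

*Let the victim be $B_l=\beta_l\,\mathrm{Id}$, and let the secured set satisfy*

$$|I\cap J|\le c|J|+c\log(1/\varepsilon)\quad\text{for every interval }J\subset\mathbb N.\tag{1}$$

*Each layer in $I$ may be deleted or replaced by any $\hat B_l$ with $\|\hat B_l\|\le\kappa$. Each other layer may be replaced by any $\hat B_l$ with $\|\hat B_l-B_l\|\le\varepsilon$.*

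*(1) For every $L$, we have $\hat f_L(X)=(X^0+\Xi)V$, where $\|\Xi\|_\infty\le\sqrt\varepsilon$ and $V$ has condition number at most $1/\varepsilon$. In particular, every limit point of the normalized output has rank $d$.*

*(2) If $L\ge C\log(1/\varepsilon)$ and the last $C\log(1/\varepsilon)$ layers avoid $I$, then $\operatorname{dist}(\hat f_L(X),X^0U_L)\le C\varepsilon$.*

**Remark 1:** Appendix A contains the proof. The victim itself is the case $I=\emptyset$, so both networks return the clean sentence in rescaled coordinates. The schedule has three kinds of layers:

- Small negative $\beta_l$ undo the linear distortion caused by replaced layers.
- Large positive $\beta_l$ draw the copies of each nonzero word together.
- Tuned pairs of layers amplify the displacement of the word $0$ and feed it back to the other words. This cancels the unstable mean.

### 3.2 Size of the Smallest Secured Set

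In the next two theorems, the tokens are i.i.d. from a fixed distribution and $n\to\infty$. We write $[k]=\{1,\dots,k\}$.

**Theorem 2.** *(1) Suppose the token distribution has bounded support and is not a point mass. If $k-\frac12\log_2n\to+\infty$, then re-initializing $[k]$ causes collapse with probability $1-o(1)$. This holds for every victim with $\sup_l\|B_l\|<\infty$, even one that depends on $n$.*

*(2) For the distribution $\pi$ and the victim of Theorem 1, $\mathrm{DD}(\mathbb N)\to\sqrt2$, whereas $\mathrm{DD}(I)\to0$ uniformly over $|I|\le c\log n$, for some $c=c(\kappa)>0$. The latter remains true for arbitrary replacements of norm at most $\kappa$.*

*(3) For the same distribution and victim, $\mathrm{DD}([k])\to0$ if $k-\frac12\log_2n\to-\infty$, and $\mathrm{DD}([k])\to\sqrt2$ if $k-\frac12\log_2n\to+\infty$.*

**Theorem 3.** *Let $d\ge2$, and take any finitely supported token distribution on $\mathbb R^d\setminus\{0\}$ that is invariant under $x\mapsto-x$. One can mix in $2d+1$ words of arbitrarily small total probability so that the following holds for some $c>0$. For each large $n$ there is a victim with $\|B_l\|\le(\log\log n)^2$ such that $\mathrm{DD}(\mathbb N)\to\sqrt2$, while $\mathrm{DD}(I)\to0$ uniformly over $|I|\le c\log n/\log\log\log n$.*

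Both theorems are proved in Appendix B.

## 4 Analysis

We apply the theorems to two research questions:

- **RQ1.** Can a constant number of secured layers guarantee collapse?
- **RQ2.** How much can a better placement improve on SOLID in the worst case?

### 4.1 Failure in Defense (RQ1)

**Obs1: No constant number of layers suffices, even after discarding a null set of prompts.** Choose $q$ and $\mu$ rational, and $n$ so that every $n\pi_w$ is an integer. The $\varepsilon$-typical prompts then contain an open set for every $\varepsilon>0$. For small $\varepsilon$, condition (1) admits every set of a given size.

In particular, statement (1) of Theorem 1 in Huang et al. is false. For every position $\alpha L$ and every replacement distribution with bounded support, our replica keeps rank $d$ on an open set. Their Lemma 2 requires the columns of the attention matrix to sum to one, whereas softmax normalizes the rows.

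**Obs2: Securing a positive fraction of the layers can also fail.** Condition (1) allows every $s$-th layer to be replaced when $s\ge1/c$ and $\varepsilon$ is small. Theorem 1 also allows small random errors in all other layers at once.

### 4.2 Effectiveness of Bottom Placement (RQ2)

**Obs3: In the worst case, bottom placement is optimal up to a constant factor.** For a fixed tolerance $\tau\in(0,1)$, SOLID returns the least $k$ with $\mathrm{DD}([k])\ge(1-\tau)\mathrm{DD}(\mathbb N)$. On our victim, Theorem 2(3) gives $k=\frac12\log_2n+O(1)$. By Theorem 2(2), every other set that passes this test has size $\Omega(\log n)$.

## 5 Related Works

**Semi-open deployment.** Huang et al. (2024) supply our model, the difficulty score and the question. Robustness to re-initializing layers was studied empirically by Zhang et al. (2022), and compensation by later layers by McGrath et al. (2023). We know of no earlier lower bound on the number of layers needed to force collapse.

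**Rank collapse.** Dong et al. (2021) prove collapse for pure attention and note that skip connections prevent it when the values vanish. With identity values, Karagodin et al. (2024) prove almost-everywhere collapse for causal attention on the sphere. Alcalde et al. (2026) show that hard attention moves tokens to vertices of their convex hull. In a Markov-chain version of soft attention, they show that these clusters last for a time exponential in the inverse temperature. We use the same motion toward vertices, but need stability at all depths with bounded weights.

Lasting diversity has been obtained from LayerNorm with suitable value matrices (Wu et al., 2024), from causal attention with a non-scalar value matrix (Yi, 2026), and from recurrent memory, which gives attracting rank-two states (Gao et al., 2026). Our victim reaches full rank with identity values and no added module. It also recovers from a growing number of arbitrary bounded layer replacements.

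**Control.** Driving a linear system to zero by time-varying output feedback is a classical idea (Aeyels and Willems, 1992; Artstein and Weiss, 2005). Lemma 2 realizes it inside softmax attention. Our small negative layers resemble the orthogonalization iteration of Björck and Bowie (1971).

## 6 Conclusion

In the model of Huang et al., the public layers can repair the damage done by replacing the secured ones. For bounded i.i.d. tokens, the worst-case number of re-initialized layers needed to force collapse is $\Theta(\log n)$. For bottom blocks the threshold is $\frac12\log_2n$.

## Limitations

Our victims are designed rather than trained, so they do not contradict the experiments of Huang et al. They use symmetric vocabularies with a rare zero word, and our constants are not explicit. The upper bound guarantees collapse of an untrained replica, not security against later training. We do not find the leading constant for arbitrary placements, and Theorem 3 misses the upper bound by a factor $\log\log\log n$. The orthogonal map in our distance may depend on the prompt.

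## A Proof of Theorem 1

We linearize one layer, assemble layers into contracting epochs, and then account for the secured layers. Implicit constants may depend on $d$, $\pi$ and the weight bounds. They never depend on $n$, the depth or the frame $V$ defined below.

### A.1 Model Overview

Put $m_i=(1-\mu)q_i$ and $M=\operatorname{diag}(m_i)$. Fix the sentence, and let $\Omega=\operatorname{diag}(\pi_{w_j}/n_{w_j})_{j\le n}$. Then $n\Omega=\mathrm{Id}+O(\varepsilon)$ and $X^{0\top}\Omega X^0=M$.

Call $\Xi\in\mathbb R^{n\times d}$ *even* if $X^{0\top}\Omega\,\Xi=0$. Equivalently, for each $i$, its rows have the same average over the positions of word $i$ as over those of word $-i$. If $V=M^{-1}X^{0\top}\Omega X$ is invertible, then

$$X=(X^0+\Xi)V\quad\text{with }\Xi\text{ even}.$$

We call $V$ the *frame* and $\rho=\|\Xi\|_\infty$ the *defect*. The *shape* $H$ is $M^{1/2}VV^\top M^{1/2}$, rescaled to have trace $d$. Let $\chi(H)=\log(\lambda_{\max}(H)/\lambda_{\min}(H))$, and let $\mathcal B_r$ be the set of shapes within operator-norm distance $r$ of $\mathrm{Id}$.

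Let $\mathcal N$ be the trace or the largest eigenvalue, so that $\|X\|^2=\mathcal N(X^\top X)$. For a layer $B$, define

$$A=\frac{VBV^\top}{\mathcal N(V^\top MV)},\qquad Z_i=\mu+\sum_lm_l\cosh A_{il},\qquad T_{il}=\frac{m_l\sinh A_{il}}{Z_i}.$$

We have $\|A\|\le\|B\|/\min_im_i$ and $\sum_l|T_{il}|\le\tanh\|A\|<1$. So $\mathrm{Id}+T$ and its inverse are bounded when $B$ is bounded.

For a position $j$, draw $j'$ with probability proportional to $\Omega_{j'j'}\exp(e_{w_j}^\top Ae_{w_{j'}})$. Write $u=e_{w_{j'}}$, and let $\xi_j$ be the rows of $\Xi$. Define

$$(D\Xi)_j=\xi_j+\mathbb E\,\xi_{j'}+\operatorname{Cov}\big(u,\ \xi_j^\top Au+e_{w_j}^\top A\xi_{j'}\big),\qquad \mathcal J\Xi=(D\Xi)(\mathrm{Id}+T)^{-1}.\tag{2}$$

**Lemma 1.** *Suppose $B$ is bounded and $\rho+\varepsilon$ is small. Then $\varphi_B(X)$ has frame $(\mathrm{Id}+O(\rho^2+\varepsilon))(\mathrm{Id}+T)V$ and even part $\mathcal J\Xi+O(\rho^2+\varepsilon)$. The same holds for $\varphi_{\hat B}(X)$ if $\|\hat B-B\|\le\varepsilon$.*

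*Proof.* Put $Y=X^0+\Xi$. Evenness gives $Y^\top Y/n=M+O(\rho^2+\varepsilon)$. Since $\mathcal N$ is homogeneous and monotone in the semidefinite order,

$$\|YV\|^2/n=(1+O(\rho^2+\varepsilon))\,\mathcal N(V^\top MV).$$

The logits are therefore $YAY^\top+O(\rho^2+\varepsilon)$ entrywise, for $B$ and for $\hat B$. Weighting the keys by $\Omega$ changes each attention probability by a factor $1+O(\varepsilon)$. So the output is $(\Gamma(Y)+O(\rho^2+\varepsilon))V$, where $\Gamma$ is the residual layer with logits $YAY^\top$ and key weights $\Omega$.

The first two derivatives of $\Gamma$ are combinations of moments of bounded variables, so they are bounded in $\|\cdot\|_\infty$ independently of $n$. Direct calculation gives $\Gamma(X^0)=X^0(\mathrm{Id}+T)$, with derivative $D$ at $X^0$.

It remains to check that $D\Xi$ is even. The word averages of $D\Xi$ depend only on those of $\Xi$. Negating $w_j$ reflects the law of $u$, which leaves the word average of each term in (2) unchanged. ∎

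For a scalar layer $B=\beta\,\mathrm{Id}$, we have $A=\beta M^{-1/2}HM^{-1/2}/\mathcal N(H)$. Thus $V\mapsto(\mathrm{Id}+T)V$ induces a map $S_\beta$ on shapes, which preserves diagonal shapes. For bounded $\beta$, both $S_\beta$ and $\mathcal J$ are uniformly Lipschitz in $H$, and $S_\beta$ raises $\chi$ by a bounded amount.

At a diagonal shape, $A=\operatorname{diag}(a_i)$ and

$$Z_i=1+m_i(\cosh a_i-1),\qquad \theta_i:=T_{ii}=m_i\sinh a_i/Z_i .$$

Here $\mathcal J$ acts on each column separately. Fix column $k$ of $\Xi$. Its *means* are its averages $E_i$ over the words $\pm i$ and $y$ over the word $0$. Its *deviations* are its entries minus these averages. Set $\bar E=\sum_im_iE_i+\mu y$, and

$$v_i=\frac{m_k}{Z_i},\quad g_i=\frac1{Z_i}\quad(i\ne k),\qquad v_k=\frac{m_k\cosh a_k}{Z_k}-\theta_k^2,\quad g_k=\frac{1-a_k\theta_k}{Z_k}.$$

At word $i$, the covariance matrix of $u$ is diagonal, with $k$-th entry $v_i$. The $k$-th coordinate of $\mathbb E\,\xi_{j'}$ is $E_i+(\bar E-E_i)/Z_i$. The $k$-th coordinate of $\operatorname{Cov}(u,e_i^\top A\xi_{j'})$ vanishes for $i\ne k$, and equals $a_k\theta_k(E_k-\bar E)/Z_k$ for $i=k$. Hence $D$ acts on the means by

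$$E_i\mapsto\delta_iE_i+g_i\bar E,\qquad y\mapsto(1+m_ka_k)y+\bar E,\qquad\text{where }\delta_i=2+a_kv_i-g_i.\tag{3}$$

It multiplies deviations by $1+a_kv_i$ at the words $\pm i$, and by $1+m_ka_k$ at the word $0$. The map $\mathcal J$ further divides the whole column by $1+\theta_k$.

### A.2 Cancelling the Unstable Components

**Lemma 2.** *For $q$ in an open set of full measure, there is $r_0>0$ such that for every small $\mu>0$ the following holds with some finite $\bar\beta$. Take a diagonal shape in $\mathcal B_{r_0}$, a column $k$, and a vector $(E,y)$ of means. Then there are $6d+3$ scalar layers with $|\beta|\le\bar\beta$ whose maps $\mathcal J$ together send $(E,y)$ to zero. They also annihilate the deviations of column $k$ at the word $0$.*

*Proof.* At a diagonal shape, choosing $\beta$ is the same as choosing $m_ka_k$. The first layer has $m_ka_k=-1$, which annihilates the stated deviations. Let $(E^1,y^1)$ be the image of $(E,y)$. If it is zero, finish with layers $\beta=0$. Otherwise rescale it to a unit vector. For $t=1,\dots,3d+1$, apply a pair of layers with

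$$m_ka_k=2/\mu-1,\qquad\text{then}\qquad m_ka_k=\nu_t\mu-1 .$$

We will choose the real numbers $\nu_t$.

*The limit $\mu\to0$.* In the first layer of a pair, every $a_i$ is positive and of order $1/\mu$. So $g_i$, $a_kv_i$ and $1-\theta_i$ are exponentially small. The shape changes by $o(1)$, and (3) gives $E\mapsto2E+o(1)$ and $\mu y\mapsto2y+o(1)$. Now apply (3) to the second layer. Up to a common positive factor, the pair converges to

$$E^{t+1}=\Delta_tE^t+g^tz^t,\qquad y^{t+1}=\nu_ty^t+z^t,\qquad z^t=q^\top E^t+y^t.\tag{4}$$

Here $\Delta_t=\operatorname{diag}(\delta_i)$ and $g^t=(g_i)$ are evaluated at $m=q$ and $a=a(t)$, where

$$a_i(0)=-\frac{H_{ii}}{q_iH_{kk}},\qquad a_i(t+1)=a_i(t)\Big(\frac{1+\theta_i(t)}{1+\theta_k(t)}\Big)^2.\tag{5}$$

The convergence is uniform over bounded $\nu$, unit initial vectors and diagonal $H$ near $\mathrm{Id}$.

By Lemma 5 below, for $q$ in an open set of full measure, the following hold at $H=\mathrm{Id}$ for every $k$. By continuity, they hold for all diagonal $H$ in some $\mathcal B_{r_0}$.

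- **(R1)** The vectors $\Delta_1\cdots\Delta_{t-1}q$, for $1\le t\le d$, are independent.
- **(R2)** For $s\in\{d+2,2d+2\}$, the vectors $\Delta_{s+d-1}\cdots\Delta_{t+1}g^t$, for $s\le t<s+d$, are independent.
- **(R3)** The matrices $\Delta_t+g^tq^\top$, for $1\le t\le3d+1$, are invertible.

*Steering the limit system.* If $y^1=\dots=y^{d+1}=0$, then $z^1=\dots=z^d=0$, and (R1) forces $E^1=0$. This is impossible, so $y^{t_0}\ne0$ for some $t_0\le d+1$. From then on, the $\nu_t$ let us prescribe arbitrary nonzero values of $y^{t_0+1},\dots,y^{3d+1}$ and any value of $y^{3d+2}$. These values are smooth local coordinates for $(\nu_{t_0},\dots,\nu_{3d+1})$, because the Jacobian is triangular with nonzero diagonal entries $y^t$.

Set $y^t=1$ for $t_0<t\le d+1$. Then $E^{3d+2}$ is an affine function of the $2d$ inputs $y^{d+2},\dots,y^{3d+1}$. Prescribing the $y^t$ one at a time is equivalent to prescribing the $z^t$. By (R2), the last $d$ inputs can produce any $E^{3d+2}$, whatever the first $d$ are. By (R2) and (R3), the first $d$ can do the same, whatever the last $d$ are.

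Thus $E^{3d+2}=0$ has a solution whose first $d$ inputs equal $1$, and one whose last $d$ inputs equal $1$. A generic affine combination of the two has no zero input. Choose it, and set $y^{3d+2}=0$. We obtain a zero of the map $\nu\mapsto(E^{3d+2},y^{3d+2})$ at which the derivative is surjective.

*Positive $\mu$.* Restrict $\nu$ to an affine subspace through this zero on which the derivative is invertible. By Brouwer's theorem, every continuous map that is sufficiently close on a small ball also has a zero there. This covers all small $\mu$ and all nearby shapes and unit vectors. The diagonal shapes in $\mathcal B_{r_0}$ and the unit sphere are compact, so one threshold for $\mu$ and one bound on $\nu$ suffice. For fixed $\mu$, the values of $\beta$ used are then bounded. ∎

We call these $6d+3$ layers a *steering block*. From now on, $q$ and $\mu$ are fixed.

### A.3 Contracting Epochs

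**Lemma 3.** *There is $0<r\le\min(r_0,1/8)$ with the following properties.*

*(a) For small $h>0$, the map $S_{-h}$ sends $\mathcal B_r$ into itself, is $(1-h/d)$-Lipschitz there, and has its fixed point in $\mathcal B_{r/4}$. Outside $\mathcal B_r$ it lowers $\chi$ by at least $hr/d$. At diagonal shapes, $\mathcal J$ multiplies deviations by $1+O(h^2)$.*

*(b) For $\beta>0$, the map $S_\beta$ raises $\chi$ by at most a constant $C_0$ independent of $\beta$. As $\beta\to\infty$, it tends to the identity in Lipschitz norm on $\mathcal B_{2r}$. At diagonal shapes in $\mathcal B_{2r}$, the multipliers of deviations at nonzero words tend uniformly to $1/2$.*

*Proof.* Put $\tilde T=M^{1/2}TM^{-1/2}$. Then $S_\beta(H)$ is proportional to $(\mathrm{Id}+\tilde T)H(\mathrm{Id}+\tilde T)^\top$.

(a) With $a=-h/\mathcal N(H)$, the matrix $\tilde T=aH+O(a^2)$ is smooth in $(a,H)$. Therefore

$$S_{-h}(H)=H-\frac{2h}{\mathcal N(H)}\Big(H^2-\frac{\operatorname{tr}H^2}{d}H\Big)+O(h^2),$$

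and the remainder is also $O(h^2)$ in Lipschitz norm. For $H=\mathrm{Id}+Y$, the bracket is $Y$ plus terms of degree at least two. Since $1\le\mathcal N(H)\le d$, the Lipschitz constant on $\mathcal B_r$ is at most $1-2h/d+O(hr+h^2)$. This is at most $1-h/d$ for small $r$ and $h$. Also $S_{-h}(\mathrm{Id})=\mathrm{Id}+O(h^2)$, which gives invariance and a fixed point within $O(h)$ of $\mathrm{Id}$.

Next, $\mathrm{Id}+\tilde T=(\mathrm{Id}+O(h^2))(\mathrm{Id}+aH)$, and $\lambda\mapsto\lambda(1+a\lambda)^2$ preserves the order of the eigenvalues of $H$. So $\chi$ falls by at least $2h(\lambda_{\max}-\lambda_{\min})/d-O(h^2)$. Outside $\mathcal B_r$ we have $\lambda_{\max}-\lambda_{\min}>r$, which gives the stated decrease.

Finally, $a_kv_i$ and $\theta_k$ both equal $m_ka_k+O(h^2)$, so the multipliers are $1+O(h^2)$.

(b) Now $A$ is positive semidefinite. By the Schur product theorem, so is its entrywise hyperbolic sine $\sinh[A]$. The matrix $T$ is similar to $W\sinh[A]\,W$, where $W=\operatorname{diag}(\sqrt{m_i/Z_i})$. Hence $\det(\mathrm{Id}+T)\ge1$. As $|T_{il}|\le1$, the condition number of $\mathrm{Id}+T$ is bounded independently of $\beta$.

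For small $r$ and $H\in\mathcal B_{2r}$, the gaps $A_{ii}-|A_{il}|$ with $l\ne i$ are at least a constant times $\beta$. Thus $T-\mathrm{Id}$, its Lipschitz constant, and the variances $v_i$ are exponentially small in $\beta$. ∎

An *epoch* is a finite list of scalar layers. For epoch $j$, let $\Phi_j$ be its map on shapes, and let $\mathcal J_j(H)$ be the product of its maps $\mathcal J$ when it starts from the shape $H$.

**Lemma 4.** *There are $\eta\in(0,r/2)$, a periodic sequence of epochs of equal length $p$, and a periodic sequence of diagonal shapes $H_j\in\mathcal B_{r/2}$ with $\Phi_j(H_j)=H_{j+1}$, such that:*

*(i) for every $H$, either $\Phi_j(H)\in\mathcal B_{r/2}$ or $\chi(\Phi_j(H))\le\chi(H)-2$;*

*(ii) $\Phi_j$ is $\frac14$-Lipschitz on $\mathcal B_r$;*

*(iii) $\|\mathcal J_j(H)\Xi\|_\infty\le\frac18\|\Xi\|_\infty$ whenever $\Xi$ is even and $\|H-H_j\|\le\eta$.*

*Proof.* We first build one epoch for a given diagonal $G\in\mathcal B_{r/2}$. It has $d(d+1)$ stages, with $d+1$ assigned to each column. A stage is a steering block followed by $R$ layers with $\beta=-h$. The first stage also begins with $N=\lceil h^{3/2}R\rceil$ layers with $\beta=\beta_+$.

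We choose $h$ small, then $R$ large, then $\beta_+$ large, all independently of $G$. By Lemma 3(b), we may assume that the initial $N$ layers together are $2$-Lipschitz on $\mathcal B_r$ and move its points by at most $r/2$. We may also assume that, starting from $G$, each multiplies deviations at nonzero words by at most $2/3$. Properties (i) and (ii) will hold for any steering blocks with $|\beta|\le\bar\beta$.

*Property (i).* Before its last $R$ layers, a stage raises $\chi$ by at most $C_0N+O(1)$. If the shape reaches $\mathcal B_r$ during the first half of these layers, it ends in $\mathcal B_{r/2}$. Otherwise they lower $\chi$ by at least $hrR/(2d)-O(1)$, because $\mathcal B_r$ is invariant and $\chi\le1$ on it. Since $h^{3/2}\ll h$, the stage then lowers $\chi$ by at least $2$.

A stage that starts in $\mathcal B_r$ cannot lower $\chi$ by $2$, so it ends in $\mathcal B_{r/2}$. This proves (i).

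*Property (ii).* If a stage starts in $\mathcal B_r$, then $\chi$ is bounded after its steering block. The shape returns to $\mathcal B_r$ within $R_0$ layers, where $R_0$ is independent of $R$. The stage's Lipschitz constant is therefore at most a constant independent of $R$ times $(1-h/d)^{R-R_0}$. For large $R$ this is at most $1/4$.

*Property (iii).* Along the trajectory of $G$, each steering block starts at a diagonal shape in $\mathcal B_r$. Consider the current image of the $(d+1)$-dimensional space of means of the assigned column. Use Lemma 2 to annihilate a nonzero vector of this image, or an arbitrary vector if the image is zero.

After all stages, every mean and every deviation at the word $0$ has been annihilated. The other deviations have been multiplied by at most $O(1)\,(2/3)^Ne^{O(h^2R)}$. This tends to zero with $R$, since $h^2\ll h^{3/2}$. So the product has norm at most $1/16$ at $G$. By the uniform Lipschitz bounds, it has norm at most $1/8$ within distance $2\eta$ of $G$, for some $\eta$ independent of $G$.

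*Periodicity.* Put $G_0=\mathrm{Id}$, and let $G_{j+1}$ be the image of $G_j$ under the epoch built for $G_j$. By compactness, $\|G_i-G_j\|\le\eta/2$ for some $i<j$. Repeat epochs $i,\dots,j-1$ forever. By (ii), their composition has a diagonal fixed point within $\eta$ of $G_i$, and its orbit stays within $\eta$ of $G_i,\dots,G_{j-1}$. This orbit gives the required shapes. ∎

### A.4 Proof of Theorem 1

The victim is the concatenation of these epochs. Let $U_l$ be the frame, normalized in Frobenius norm, obtained from $M^{-1/2}H_0^{1/2}$ by $l$ steps of $V\mapsto(\mathrm{Id}+T)V$. It is positive, diagonal and periodic. Nothing in the construction involves $n$.

Call an epoch *clean* if it avoids $I$. At the start of epoch $j$, let the replica have defect $\rho$ and shape $H$, and put $\zeta=\|H-H_j\|$. Primes denote values at the start of the next epoch.

*One epoch.* Assume for now that $\rho+\varepsilon$ is below a sufficiently small constant. Multiplying $V$ on the left by $\mathrm{Id}+O(s)$ changes $A$ by $O(s)$, uniformly in $V$. So Lemma 1 can be iterated through the $p$ layers. For some constant $\Lambda\ge1$, every epoch satisfies

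$$\rho'\le\Lambda(\rho+\varepsilon),\qquad\chi'\le\chi+\Lambda,\tag{6}$$

and these bounds also hold at its intermediate layers.

In a clean epoch, $H'$, $\chi'$ and $\Xi'$ equal $\Phi_j(H)$, $\chi(\Phi_j(H))$ and $\mathcal J_j(H)\Xi$ up to $O(\rho^2+\varepsilon)$. After enlarging $\Lambda$, Lemma 4 therefore gives:

- either $H'\in\mathcal B_r$ or $\chi'\le\chi-1$;
- if $H\in\mathcal B_r$, then $H'\in\mathcal B_r$ and $\zeta'\le\zeta/4+O(\rho^2+\varepsilon)\le\zeta/4+\eta/2$;
- if $\zeta\le\eta$, then $\rho'\le\rho/4+\Lambda\varepsilon$.

*A potential.* For $H\in\mathcal B_r$, let $\sigma$ be the least integer $t\ge0$ with $\zeta\le2^t\eta$. This is at most a constant $\sigma_0$. For $H\notin\mathcal B_r$, let $\sigma=\sigma_0+1+\chi$. Then $\sigma$ is either zero or at least one. A clean epoch gives $\sigma'\le(\sigma-1)_+$, and any epoch raises $\sigma$ by at most a constant.

Let $\omega=\log_2\max\{1,\rho/(4\Lambda\varepsilon)\}$. By (6), any epoch raises $\omega$ by at most $K_1=\log_2(2\Lambda)$. A clean epoch with $\sigma=0$ gives $\omega'\le(\omega-1)_+$. Hence $\psi=\omega+(K_1+1)\sigma$ satisfies, for some constant $K$,

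$$\psi_0\le K,\qquad\psi'\le\psi+K\ \text{ always},\qquad\psi'\le(\psi-1)_+\ \text{ in clean epochs}.$$

Let $F(i,j)$ count the epochs among $i,\dots,j-1$ that are not clean. Unrolling the recursion gives

$$\psi_j\le K+\max_{i\le j}\big[(K+1)F(i,j)-(j-i)\big].$$

By (1), $F(i,j)\le cp(j-i)+c\log(1/\varepsilon)$. For small $c$, we conclude that

$$\psi_j\le K+\tfrac13\log_2(1/\varepsilon).$$

In particular $\rho=O(\varepsilon^{2/3})$. For small $\varepsilon_0$, this justifies the smallness assumption by induction on $j$.

*Conclusion.* We also have $\chi\le\psi+1$, and the condition number of $V$ is $O(e^{\chi/2})$. With (6), this gives both bounds in statement (1). The rank claim follows because $X^0+\Xi$ has bounded condition number.

For statement (2), $O(\log(1/\varepsilon))$ clean epochs bring $\psi$ to zero. From then on, $\rho=O(\varepsilon)$ and $\zeta'\le\zeta/4+O(\varepsilon)$. A further $O(\log(1/\varepsilon))$ clean epochs give $\zeta=O(\varepsilon)$. By Lemma 1, both errors remain $O(\varepsilon)$ through a final partial epoch. A frame of shape $H$ is a multiple of $M^{-1/2}H^{1/2}O$ for some orthogonal $O$. Therefore $\operatorname{dist}(\hat f_L(X),X^0U_L)=O(\varepsilon)$. ∎

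### A.5 Technical Lemma

**Lemma 5.** *At $H=\mathrm{Id}$, conditions (R1)–(R3) hold for every $k$ when $q$ lies in an open subset of full measure of the simplex.*

*Proof.* The conditions say that finitely many determinants are nonzero. These are real-analytic functions of $q$ on the open simplex, so it suffices to show that none vanishes identically.

Fix $k$, put $q_i=s^i$ for $i\ne k$, and let $s\to0$, so that $q_k\to1$. By (5), $a_k(t)=-1/q_k\to-1$ for all $t$. Hence

$$1+\theta_k\to1-\tanh1,\qquad g_k\to g_*:=\frac{1-\tanh1}{\cosh1},\qquad\delta_k\to2-\frac1{\cosh^21}-g_*,$$

and all three limits are positive.

For $i\ne k$, we have $a_i(0)=-1/q_i$ and $1+\theta_i=(1-q_i+q_ie^{a_i})/Z_i$. Thus $|a_i(1)|\asymp q_i^{-3}e^{-2/q_i}\to0$. By (5), $|a_i(t)|\asymp|a_i(1)|$ for $1\le t\le3d+1$. Since $q_ka_k=-1$, in this range

$$g_i\to1,\qquad\delta_i=2(1-1/Z_i)\asymp\gamma_i:=q_i^{-5}e^{-4/q_i}.$$

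Put $\gamma_k=1$. The ratio of any two of the $\gamma_i$ tends to zero or infinity.

Consider a matrix in (R1) or (R2). After rescaling rows and reordering columns, its $(i,j)$ entry is $\asymp\gamma_i^{\,j-1}$. One term of its determinant assigns the larger exponents to the larger $\gamma_i$. Every other term is negligible in comparison, because removing an inversion multiplies a term by a factor tending to infinity. So the determinant is nonzero for small $s$.

For (R3), all $\delta_i$ and $g_i$ are positive for small $s$, so

$$\det(\Delta_t+g^tq^\top)=(1+q^\top\Delta_t^{-1}g^t)\det\Delta_t>0.\qquad∎$$

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Let $b$ bound the token norms, let $\bar x$ be the sample mean, and let $X_l$ be the state after $l$ re-initialized layers. With probability $1-o(1)$, the sample variance is bounded below. On this event, as long as $2^l|\bar x|\le6b$ and $2^l\le n^{0.9}$,

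$$\big\|X_l-X-(2^l-1)\mathbf 1\bar x^\top\big\|_\infty=O(2^l/n).\tag{7}$$

To see this, argue by induction. The rows of $X_l$ are bounded, and its centered part gives $\|X_l\|^2=\Omega(n)$. The next logits are therefore $O(1/n)$, so the next layer adds the current mean to each row with error $O(1/n)$. The error in (7) thus at most doubles and gains $O(1/n)$.

**(1)** Write $k=\frac12\log_2n+t_n$ and $s_n=\min(2^{t_n/2},n^{1/4})$. By the central limit theorem, $|\bar x|\ge1/(s_n\sqrt n)$ with probability $1-o(1)$. Let $l$ be least with $(2^l-1)|\bar x|\ge2b$. Then $2^l|\bar x|\le6b$, so $2^l\le6bs_n\sqrt n$. For large $n$ we have $l\le k$, and (7) applies. Every row of $X_l$ then has positive inner product with $\bar x$, so their convex hull excludes the origin.

The rest is the standard consensus argument. By homogeneity, we may halve every later layer. It then multiplies the state by a stochastic matrix whose entries are bounded below uniformly in depth. The convex hulls of the rows are nested, and their diameters decrease geometrically. So all rows converge to one point, which is nonzero.

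**(2)** By Chebyshev's inequality, the prompt is $n^{-1/3}$-typical with probability $1-o(1)$. Apply Theorem 1(2) to the victim and to the replica. For small $c$ and $|I|\le c\log n$, their distance is $O(n^{-1/3})$ for all large $L$. Hence $\mathrm{DD}(I)\to0$.

On the same event, the columns of $X^0U_L/\|X^0U_L\|_F$ have inner product $o(1)$ with $\mathbf 1/\sqrt n$. A collapsed replica is thus at distance $\sqrt2-o(1)$ from the victim. Part (1) allows arbitrary bounded later layers, so it gives $\mathrm{DD}(\mathbb N)\to\sqrt2$.

**(3)** The second claim follows in the same way. For the first, write $k=\frac12\log_2n-t_n$ and $\varepsilon=2^{-t_n/2}$, and note that $\varepsilon\ge n^{-1/4}$. The sample mean and the frequency errors are $O(n^{-1/2})$ in probability. By (7), $X_k$ is $\varepsilon$-typical with probability $1-o(1)$.

Let $P$ be the common period of $\beta_l$ and $U_l$. Up to a shift of depth by a multiple of $P$, the remaining network is the victim with its first $k\bmod P$ layers deleted. This satisfies (1) for large $n$. Theorem 1(2) gives distance $O(\varepsilon)=o(1)$. ∎

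### B.2 Proof of Theorem 3

Rotate and rescale the vocabulary so that every word has $\ell_1$-norm at most $1/2$ and a unique coordinate of largest absolute value. This affects neither scalar layers nor the norm bound on re-initialized layers. The signed index of that coordinate is the word's *type*.

Add the words $e_w$, for $w\in\{0,\pm1,\dots,\pm d\}$, with $e_w$ of type $w$. The admissible $q$ are dense, so we can give these words arbitrarily small symmetric probabilities for which the type has a distribution $\pi$ covered by Theorem 1.

Let $\beta=(\log\log n)^2$ and $F=\lfloor c_1\log n/\log\beta\rfloor$, with $c_1$ small. The victim has $F$ layers $\beta\,\mathrm{Id}$, followed by the victim of Theorem 1. By homogeneity, we halve the output of each layer $\beta\,\mathrm{Id}$.

*Population dynamics.* First weight the words by their exact probabilities. The configuration then stays symmetric, and the zero word stays at the origin.

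Let $\gamma>0$ be the least gap between the two largest absolute coordinates of a nonzero word. For a word $x$ of type $w\ne0$, put $x^{(t)}=e_w+2^{-t}(x-e_w)$. Writing a point $x'$ of the unit $\ell_1$-ball as a mixture of vertices gives

$$\langle x^{(t)},e_w-x'\rangle\ge\tfrac\gamma2\|e_w-x'\|_1 .$$

When all words are at these positions, the query $x^{(t)}$ therefore prefers $e_w$ to every other word by at least $\gamma2^{-t}/4$. The corresponding logit gap is $\Omega(\beta^{1/3})$ for $t\le t_0:=\lceil\frac23\log_2\beta\rceil$. By induction, during this time each word is within $t\,e^{-\Omega(\beta^{1/3})}$ of $x^{(t)}$.

At time $t_0$, each type forms a cluster of diameter $O(\beta^{-2/3})$. A query in the convex hull of a nonzero cluster puts weight $e^{-\Omega(\beta)}$ outside that cluster, so the covariance of its keys is $O(\beta^{-4/3})$. The derivative of the attention output with respect to the query is $O(\beta)$ times this covariance, hence $o(1)$.

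Each further layer therefore multiplies the cluster diameters by at most $2/3$. It also keeps each cluster within $e^{-\Omega(\beta)}$ of its previous hull. Since $Fe^{-\Omega(\beta)}=o(1)$, this continues until time $F$. So for $F/2\le t\le F$, the state is $(X^0+\Delta)V_0$ with $V_0=\mathrm{Id}+o(1)$ and $\|\Delta\|_\infty\le(2/3)^{F/3}$. Here $X^0$ is the clean matrix of the sentence of types.

*The replica.* With probability $1-o(1)$, all word frequencies have relative error at most $n^{-1/3}$. Near the configurations above, each layer is $O(\beta)$-Lipschitz in the state and in the word weights. A re-initialized layer is within $O(1/n)$ of the layer $B=0$, which fixes every mean-zero configuration.

Suppose $|I|\le F/2$. After $F$ layers, the replica is within $(O(\beta))^Fn^{-1/3}\le n^{-1/4}$ of the population state at time $F-|I\cap[F]|$. It is therefore $\varepsilon$-typical with $\varepsilon=2(2/3)^{F/3}$, for large $n$.

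Theorem 1(2) now applies to the remaining layers whenever $|I|$ is at most a small multiple of $F$. It also applies to the victim, with the same target $X^0U_{L-F}$. Thus $\mathrm{DD}(I)\to0$ uniformly over such sets, and $F\asymp\log n/\log\log\log n$. Finally, $\mathrm{DD}(\mathbb N)\to\sqrt2$ exactly as in Theorem 2(2). ∎
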